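# How Long to Wait when Data Reacts at Different Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a population adapts gradually to a deployed model, the loss that matters is the one incurred after it settles. Izzo, Ying and Zou showed that a learner can optimize this loss from transient data, without waiting. In their strategic example, every individual adapts at the same speed. We ask how much waiting can be skipped when the speeds differ. If settling takes up to $\tau$ rounds and the learner draws $N\le e^{\sqrt\tau}$ samples, we prove that the number of deployments needed to find a near-optimal model is
$$\Theta\!\left(\tau\,\frac{(\log\log N)^{1/3}}{(\log N)^{4/3}}\right).$$
Behind this rate is a cube-root law: observing $K$ moments of the data with error $\epsilon$ shortens the wait by a factor of order $K^{1/3}\log(1/\epsilon)$. We also determine the complexity for all larger $N$. The upper bound uses a fixed probing schedule, and the lower bound covers adaptive learners, even those running parallel experiments.

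## 1 INTRODUCTION

A model used to make decisions about people changes the data those people produce (Perdomo et al., 2020). The change is seldom immediate, so the natural objective is the *long-term* loss, measured once the population has adjusted (Brown et al., 2022). Evaluating it directly means holding a model fixed for a full settling time. Stateful PerfGD (Izzo et al., 2022) avoids this delay by fitting a one-step update rule for the population mean and extrapolating to its fixed point. In one of the experiments of that paper, 50 deployments suffice for a population that takes 2048 to settle.

For example, consider their spam filter. Each spammer balances the benefit of evading the filter against two costs: departing from the original message, and editing the current one. These costs determine how far and how fast the spammer moves. If they are common to all spammers, the first few movements reveal the destination. If they vary, a small early movement is ambiguous. It may come from quick spammers who have nearly finished, or from slow spammers who have barely begun. We determine how long it takes to resolve this ambiguity.

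### 1.1 Our Contributions

We find the minimax number of deployments for this population, up to a factor depending only on the target accuracy.

- A learner that sees only means with error $\epsilon$, as Stateful PerfGD does in this example, needs $\Theta(\sqrt\tau+\tau/\log(1/\epsilon))$ deployments.
- Higher moments shorten the wait, even when the loss depends only on the mean. We give the exact trade-off between deployments, number of moments and precision.
- With raw samples, the best possible speedup over waiting is $(\log N)^{4/3}/(\log\log N)^{1/3}$ for $N\le e^{\sqrt\tau}$.

In particular, polynomially many samples allow three deployments when the speed is common, but require $\tau^{1-o(1)}$ when it is not.

### 1.2 Related Work

Brown et al. (2022) introduced stateful performativity and studied stable points. They include an example with groups that respond after different delays, and handle it by waiting for the slowest group. Ray et al. (2022) optimize the long-term loss under geometric decay at a single rate. He et al. (2025) allow individual nonlinear dynamics, but give the learner the steady-state sensitivities, which are what we must learn. Farina and Perdomo (2026) minimize the number of deployments needed for stability in the stateless setting. We know of no earlier bounds on how much of the settling time can be avoided when speeds are unknown and heterogeneous.

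It is classical in econometrics that aggregating heterogeneous autoregressions changes their dynamics and can bias long-run estimates (Granger, 1980; Pesaran and Smith, 1995). Recent identification results (Lee, 2025; Tang and Yu, 2026) use panels, which follow the same individuals over time. Tran et al. (2024) infer long-term effects from observed transitions of a Markov state. Our samples are unlinked, and the individual costs are hidden.

The closest mathematical results concern extrapolating a single mixture of exponentials. Brown and Grabovsky (2024) show that an error $\epsilon$ on $[0,1]$ grows to about $\epsilon^{(2/\pi)\arcsin(1/t)}$ at time $t$, which corresponds to a horizon of order $\log(1/\epsilon)$. Orlitsky et al. (2016) obtain a logarithmic horizon for predicting unseen species. Our result for means is a counterpart of these. What is new is that higher moments pass the logarithmic horizon, and by exactly how much.

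Our proofs use the duality between approximation and moment matching (Lepski et al., 1999; Cai and Low, 2011) and the usual moment comparison for Gaussian mixtures (Wu and Yang, 2020). They also borrow the ideas of incomplete polynomials (Lorentz, 1977) and of Markov inequalities under coefficient constraints (Borwein and Erdélyi, 2000). We prove the versions we need.

## 2 PROBLEM SETUP

Let $d\ge2$ and let $\Theta$ be the unit ball of $\mathbb R^d$. An individual starts with features $x_0$. As in Section 5.4 of Izzo et al. (2022), the response to a deployment $\theta_t\in\Theta$ is
$$x_t=\arg\max_x\Big\{-\theta_t^\top x-\tfrac\alpha2\|x-x_0\|^2-\tfrac\beta2\|x-x_{t-1}\|^2\Big\}.$$
Define the *sensitivity* $\kappa=1/\alpha$ and the *speed* $\delta=\alpha/(\alpha+\beta)$. Then $x_t=(1-\delta)x_{t-1}+\delta(x_0-\kappa\theta_t)$, so
$$x_t-x_0=-\kappa\delta\sum_{i=1}^t(1-\delta)^{t-i}\theta_i.\tag{1}$$
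We allow $\kappa=0$, an individual who never reacts.

A *population* is an unknown law of $(x_0,\kappa,\delta)$. Its long-term loss is
$$\mathcal L^*(\theta)=\mathbb E\,\ell(x_0-\kappa\theta;\theta).$$
A learner deploys $\theta_1,\dots,\theta_T$ and outputs $\hat\theta\in\Theta$. It may be adaptive and randomized. It is *$\gamma$-accurate* if, for every admissible population, $\mathcal L^*(\hat\theta)\le\min_\Theta\mathcal L^*+\gamma$ with probability at least $2/3$. We consider two kinds of feedback.

- **Samples.** After any round, the learner may draw fresh independent samples from the law of $x_t$, up to a total of $N$.
- **Moments.** After each round, the learner sees every moment $\mathbb E x_t^\nu$ with $1\le|\nu|\le K$, each with an arbitrary error of size at most $\epsilon$.

Here $\nu$ is a multi-index. We write $x[i]$ for a coordinate, $e_i$ for a basis vector, and $\|P\|_1$ for the sum of the absolute values of a polynomial's coefficients.

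### 2.1 Why Do Different Speeds Make the Problem Harder?

Take the linear loss $\ell(x;\theta)=-x^\top\theta$, for which
$$\mathcal L^*(\theta)=-\mathbb E[x_0]^\top\theta+\bar\kappa\|\theta\|^2,\qquad\bar\kappa=\mathbb E\kappa.\tag{2}$$
Suppose all individuals share one unknown speed $\delta\ge1/\tau$. After deploying $0,-e_1,-e_2$, the mean displacement is $y=\bar\kappa\delta\,((1-\delta)e_1+e_2)$. Hence
$$\bar\kappa=\frac{y[2]^2}{y[2]-y[1]}.$$
This formula is $O(\tau^2)$-Lipschitz on the cone of possible displacements. So three rounds and $O(\tau^4)$ samples suffice for fixed $\gamma$ and $d$.

When speeds differ, the formula still holds for each individual, but it does not commute with averaging. The mean no longer obeys a closed recursion $\mu_t=m(\theta_t,\mu_{t-1})$, which is the premise of Stateful PerfGD. Nor can we apply the formula to individual samples, since their original features are unobserved.

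## 3 EXTRAPOLATING WITH HIGHER MOMENTS

Our method applies one short probe and watches the population relax. The block length $h$, the number of blocks $S$ and the coefficients $c^{(q)}_{ju}$ are supplied by Lemma 5.

> **Algorithm 1: Probe and extrapolate**
> 1. Deploy $0$ once and observe the law of $x_0$.
> 2. Deploy $-e_1$ for $h$ rounds, then $-e_2$ for $h$ rounds. Take snapshot $0$.
> 3. For $i=1,\dots,S$, deploy $0$ for $h$ rounds and take snapshot $i$.
> 4. Estimate the quantities $M_{ju}$ in (3). Estimate $\mathbb E\kappa^q$ by $\sum_{j,u}c^{(q)}_{ju}\hat M_{ju}$ for $q\le q_0$.
> 5. Choose laws for $x_0$ and $\kappa$ that fit the estimated moments, and return a minimizer of the resulting long-term loss.

Put $z=(1-\delta)^h$. By (1), snapshot $i$ has the law of $x_0+y_i$, where
$$y_i=\kappa(1-z)z^i\,(ze_1+e_2).$$
For $0\le u\le jS$, write $u=ji+r$ with $0\le r<j$. Then
$$M_{ju}:=\mathbb E\big[(\kappa(1-z))^jz^u\big]=\mathbb E\big[y_i[1]^r\,y_i[2]^{j-r}\big].\tag{3}$$
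Thus moments of order $j$ contain decay factors that the mean would reveal only after $j$ times as many rounds.

We now give the informal reason for the cube root. Precision $e^{-L}$ lets us extrapolate a decay by a factor of $L$. Using only moments of order at least $k$ therefore reaches the horizon $\tau\approx kTL$.

These moments weight an individual by $\kappa^j$ with $j\ge k$, and the weighting must be undone. A polynomial of degree $K$ with no terms below degree $k$ can be close to $1$ for arguments above $(k/K)^2$. Our argument is the displacement of a slow individual, about $T/\tau$, which we can afford to amplify by $L/K$. The resulting requirement $1/(kK)\gtrsim(k/K)^2$ gives $k\approx K^{1/3}$.

## 4 THEORETICAL GUARANTEES

We make the following assumptions.

1. $0\le\kappa\le1$ and $1/\tau\le\delta\le1$, where $\tau\ge1$ is known.
2. $\mathbb Ee^{|x_0[i]|}\le4$ for each coordinate $i$.
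3. The loss is known, continuous, and $1$-Lipschitz in $x$.
4. The original features $x_0$ are independent of $(\kappa,\delta)$.

The law of $x_0$ is otherwise unknown, and $\kappa$ and $\delta$ may be arbitrarily dependent. Define
$$\Phi(\tau,K,L)=\max\left\{\frac{\tau}{LK^{1/3}},\ \Big(\frac{\tau^2}{KL}\Big)^{1/3},\ \sqrt{\frac\tau K},\ 1\right\}.$$
The first term is the largest when $1\le K\le L\le\sqrt\tau$.

Fix $0<\gamma\le1/20$. Let $T^*$ be the least $T\ge1$ such that every loss under consideration admits a $\gamma$-accurate learner with $T$ deployments. In the theorems, $c>0$ is an absolute constant.

**Theorem 1.** *With sample feedback, for all $\tau\ge1$ and $N\ge N_0(\gamma,d)$,*
$$c\,\Phi\Big(\tau,\frac{\log N}{\log\log N},\log N\Big)\le T^*\le C_\gamma\,\Phi\Big(\tau,\frac{\log N}{\log\log N},\log N\Big).$$
*In particular, $T^*\asymp\tau(\log\log N)^{1/3}/(\log N)^{4/3}$ when $N\le e^{\sqrt\tau}$. The lower bound holds for the linear loss and a known Gaussian law of $x_0$.*

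**Theorem 2.** *Consider the linear loss and moment feedback with $K\ge1$ and $\epsilon=e^{-L}$, where $L\ge\max\{L_0(\gamma,d),K\log(eK)\}$. For all $\tau\ge1$,*
$$c\,\Phi(\tau,K,L)\le T^*\le C_\gamma\,\Phi(\tau,K,L).$$

For $K=1$, the second term of $\Phi$ is a weighted geometric mean of the first and third. This gives the rate $\sqrt\tau+\tau/\log(1/\epsilon)$ for learners that use only means.

Assumption 4 can be removed if parallel experiments are allowed. In the *split protocol*, the learner first divides the infinite population at random into finitely many arms. Each arm receives its own sequence of $T$ models, and the arms share the sample budget.

**Theorem 3.** *In the split protocol, Theorem 1 holds both with and without Assumption 4, with $C_\gamma$ replaced by a constant $C_{\gamma,d}$.*

We now outline the proofs. The upper bound begins by removing the original features from the snapshots.

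**Lemma 4.** *Let $L\ge K\log(eK)$. Suppose the moments of order at most $K$ of the first two coordinates of $x_0$ and of each snapshot are known within $\epsilon\le1/20$. Under Assumptions 1, 2 and 4, every $M_{ju}$ with $j\le K$ and $u\le jS$ can be estimated within $10e^{3L}\epsilon$.*

Next, we express powers of the sensitivity through these quantities, uniformly over the speed.

**Lemma 5.** *Fix an integer $q_0\ge1$ and $\eta\in(0,1)$. There is $C=C(q_0,\eta)$ such that, whenever $\tau\ge1$, $K\ge q_0$ and $L\ge K\log(eK)$, there are positive integers $h,S$ with*
$$S\le CL,\qquad hS\le C\,\Phi(\tau,K,L),$$
*and the following property. For each $1\le q\le q_0$ there are coefficients with $\sum|c^{(q)}_{ju}|\le e^{CL}$ and*
$$\Big|\kappa^q-\sum_{j=1}^K\sum_{u=0}^{jS}c^{(q)}_{ju}(\kappa(1-z))^jz^u\Big|\le\eta,\qquad z=(1-\delta)^h,$$
*for all $(\kappa,\delta)\in[0,1]\times[1/\tau,1]$.*

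The heart of the lower bound is that no such approximation exists on a shorter horizon.

**Lemma 6.** *There is an absolute $c\in(0,1)$ with the following property. Let $1\le K\le L$ and $1\le T\le c\,\Phi(\tau,K,L)$. Put $\bar\delta=\min\{1,L/T\}$ and $\Omega=[0,1]\times[1/\tau,\bar\delta]$. Then no function*
$$G(\kappa,\delta)=c_0+\sum_{j=1}^K\sum_{u=0}^{jT}c_{ju}(T\kappa\delta)^j(1-\delta)^u,\qquad c_0\in\mathbb R,\quad\sum|c_{ju}|\le e^L,\tag{4}$$
*satisfies $|G-\kappa|\le2/5$ throughout $\Omega$.*

Finally, duality gives one pair of populations that is hard for all deployment sequences at once.

**Lemma 7.** *Under the hypotheses of Lemma 6, there are laws $\pi_0,\pi_1$ on $\Omega$ with $\mathbb E_{\pi_0}\kappa\le1/5$ and $\mathbb E_{\pi_1}\kappa\ge4/5$ such that, for every $t\le T$ and all $\theta_1,\dots,\theta_t\in\Theta$,*
$$\big\|\mathbb E_{\pi_1}(x_t-x_0)^{\otimes j}-\mathbb E_{\pi_0}(x_t-x_0)^{\otimes j}\big\|_F\le e^{-L},\qquad1\le j\le K.$$

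The hard populations need only a modest spread of speeds. In Theorem 1 with $N\le e^{\sqrt\tau}$ and $T$ of order $\Phi$, their fastest and slowest speeds differ by a factor of at most $\tau\bar\delta=O((\log N)^{7/3})$. Appendix A contains all proofs.

## 5 CONCLUSION

We determined how much waiting can be replaced by computation when strategic individuals adapt at different speeds. The saving is polylogarithmic in the sample size, and attaining it requires more than the population mean. The much larger savings seen with a common speed depend on that homogeneity.

### 5.1 Societal Impact

Short trials are often used to argue that a model has little effect on behavior. Our two populations are nearly indistinguishable in every short trial, although one eventually responds at least four times as much as the other. Algorithm 1 also deploys models chosen for their information, and we have not accounted for their cost to the people affected.

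### 5.2 Future Work

We have not optimized the dependence on $\gamma$, and we do not claim that the final minimization is efficient for a general loss. Our probe uses two feature directions, so the upper bounds do not cover $d=1$. If Assumption 4 fails and the population cannot be split, the lower bound still holds, but we do not know whether it is attained.

## A PROOFS FOR §4

### A.1 Properties of Polynomials

We use Bernstein's classical growth inequality. If $P$ has degree at most $n$ and $\xi\in\mathbb C$ satisfies $|\xi|+|\xi-r|=r\cosh g$ with $g\ge0$, then $|P(\xi)|\le e^{ng}\max_{[0,r]}|P|$. Since $1+g^2/2\le\cosh g\le1+2|\xi|/r$, this gives
$$|P(\xi)|\le\exp\big(2n\sqrt{|\xi|/r}\big)\max_{[0,r]}|P|.\tag{5}$$
Taking $r=1$ and using Cauchy's estimate on the unit circle,
$$\|P\|_1\le(n+1)e^{2n}\max_{[0,1]}|P|\le e^{3n}\max_{[0,1]}|P|.\tag{6}$$

**Lemma 8.** *For each $n\ge1$ there is a polynomial $W_n$ of degree $n$ with $W_n(0)=0$ such that, for $w\in(0,1]$,*
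$$0\le1-W_n(w)\le\frac{10}{n^2w},\qquad W_n(w)\ge\frac1{11}\min\{1,n^2w\}.$$

*Proof.* Put $r=n+1$ and $w=\sin^2\varphi$. Define $W_n$ through the Fejér kernel,
$$1-W_n(w)=\frac{\sin^2r\varphi}{r^2\sin^2\varphi},$$
which is a polynomial of degree $n$ in $w$ and equals $1$ at $w=0$. We use the identity
$$r^2\csc^2r\varphi=\sum_{i=0}^{r-1}\csc^2(\varphi+i\pi/r).$$
At least two of these $r$ angles lie within $\pi/r$ of $\pi\mathbb Z$. So some term with $i\ne0$ is at least $r^2/\pi^2$. It follows that $1-W_n(w)\le(1+n^2w/10)^{-1}$, which implies both bounds. ∎

For a given $L\ge1$, write
$$r(n)=\tfrac14\min\{1,L/n\},\qquad\Lambda(n)=n\min\{n,L\}.$$

**Lemma 9.** *Let $P(\xi_1,\xi_2)$ have total degree at most $n$, where $n\ge1$. Suppose $|P(\xi)|\le3e^{L+n(|\xi_1|+|\xi_2|)}$ on $\mathbb C^2$ and $|P|\le3$ on $[0,r(n)]^2$. Then, for all complex $\xi$ with $\|\xi\|_\infty\le r(n)$,*
$$|P(\xi)|\le9\exp\big(32\sqrt{\Lambda(n)\|\xi\|_\infty}\big).$$

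*Proof.* If $n\le L$, apply (5) in each variable with $r=1/4$.

Otherwise $r(n)=L/(4n)$. For $\|\xi\|_\infty\le r(n)$, the function $\zeta\mapsto P(\zeta\xi)$ is bounded by $3e^{2L}$ on $|\zeta|=2$. So the homogeneous part of $P$ of degree $i$ has modulus at most $3e^{2L}2^{-i}$ at $\xi$. Discarding all degrees above $\lceil3L\rceil$ therefore changes $P(\xi)$ by at most $3$. The remaining polynomial has degree at most $4L$ and is bounded by $6$ on $[0,r(n)]^2$. Applying (5) in each variable gives $|P(\xi)|\le3+6\exp(32\sqrt{nL\|\xi\|_\infty})$. ∎

### A.2 Useful Properties of Moments

By (1), $\|x_t-x_0\|\le1$. Assumption 2 and Hölder's inequality then give
$$\mathbb E|x_0^\nu|\le4\,|\nu|!,\qquad\mathbb E|x_t^\nu|\le4e\,|\nu|!.\tag{7}$$

**Lemma 10.** *For every dimension $k$ and $\gamma>0$ there are $q_0$ and $\eta_0\in(0,1)$ with the following property. If two laws on $\mathbb R^k$ satisfy the bound in Assumption 2, and their moments of order at most $q_0$ agree within $\eta_0$, then their $1$-Wasserstein distance is at most $\gamma$.*

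*Proof.* Otherwise there are pairs of such laws, at distance greater than $\gamma$, whose moments of order at most $n$ agree within $1/n$. The exponential bound gives tightness and uniform integrability of every polynomial. Along a subsequence, both laws converge in Wasserstein distance and in all moments. The two limits have equal moments and have moment generating functions that are finite near $0$. They therefore coincide, a contradiction. ∎

*Proof of Lemma 4.* Restrict to the first two coordinates. Work with polynomials in $\xi=(\xi_1,\xi_2)$ modulo terms of degree above $K$, where $\|\cdot\|_1$ is submultiplicative. For a random vector $X$, let
$$\phi_X(\xi)=\sum_{|\nu|\le K}\frac{\mathbb EX^\nu}{8^{|\nu|}\nu!}\,\xi^\nu.$$
Independence gives $\phi_{x_0+y_i}=\phi_{x_0}\phi_{y_i}$. By Hölder's inequality,
$$\|\phi_{x_0}\|_1\le\mathbb Ee^{(|x_0[1]|+|x_0[2]|)/8}\le\sqrt2,$$
and hence $\|\phi_{x_0+y_i}\|_1\le\sqrt2e^{1/4}<2$.

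Substituting estimated moments changes each series by at most $(e^{1/4}-1)\epsilon\le\epsilon$ in norm. Both $\phi_{x_0}$ and its estimate are within $1/2$ of the constant $1$. Their inverses thus have norm at most $2$ and differ by at most $4\epsilon$. The estimated quotient is therefore within $2\epsilon+8\epsilon$ of $\phi_{y_i}$. By (3), its coefficients give each $M_{ju}$ within $10\cdot8^KK!\,\epsilon\le10e^{3L}\epsilon$. ∎

### A.3 Approximation Results

*Proof of Lemma 5.* Implied constants in this proof depend only on $q_0$ and $\eta$. Set
$$n_0=\min\{L,\sqrt\tau\},\qquad h=\lceil\tau/n_0^2\rceil,\qquad n=\big\lceil n_0\sqrt{40q_0/\eta}\,\big\rceil,$$
$$R=\frac{100q_0}{\eta},\qquad s=\left\lceil R\max\Big\{\frac n{\sqrt K},\Big(\frac{n^4}{KL}\Big)^{1/3}\Big\}\right\rceil.$$
Then $n=O(L)$ and
$$hs=O\Big(\frac\tau{n_0^2}\Big(1+\frac{n_0}{\sqrt K}+\Big(\frac{n_0^4}{KL}\Big)^{1/3}\Big)\Big)=O(\Phi).$$
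To see the last step, note that for $n_0=\sqrt\tau$ the three summands are terms of $\Phi$. For $n_0=L$, each is at most $\tau/(LK^{1/3})$. We will take $S\le(q_0+1)\min\{s,n\}$, which gives the required bounds on $S$ and $hS$.

Since $z\le e^{-1/n_0^2}$, every integer $b\ge1$ satisfies
$$1-z^b\ge\tfrac12\min\{1,b/n_0^2\}.\tag{8}$$
Let $B(z)=W_n(1-z)$. Lemma 8 and (8) give $0\le1-B\le\eta/(2q_0)$, so $0\le1-B^q\le\eta/2$.

As $B(1)=0$, we can write $B=(1-z)\tilde B$. The coefficients of $\tilde B$ are partial sums of those of $B$. By (6), $\|\tilde B\|_1\le ne^{3n}$.

**Case 1: $s\ge n$.** Take $S=n$ and use $(\kappa B)^q=(\kappa(1-z))^q\tilde B^q$. This has the required form, error and coefficient norm.

**Case 2: $s<n$.** This forces $\sqrt K>R$, and in particular $K\ge2q_0$. Define
$$k=\lceil n/s\rceil,\qquad p=\Big\lfloor\frac K{4k}\Big\rfloor,\qquad l=\big\lfloor\min\{L/K,s\}\big\rfloor,\qquad b=\lfloor s/l\rfloor.$$
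Since $k\le2n/s\le2\sqrt K/R$ and $L\ge K$, all four integers are positive. Moreover,
$$p\ge\frac{Ks}{16n}\ge\frac{R^2}{16},\qquad l\ge\tfrac12\min\{L/K,s\},\qquad\frac s2\le lb\le s.$$

*The amplifier.* Let $A(z)=W_l(1-z^b)$. It has degree at most $s$, and as above $A=(1-z)\tilde A$ with $\|\tilde A\|_1\le se^{3l}\le ne^{3l}$. Lemma 8, (8) and $n\ge n_0$ give
$$1\ge A\ge\tfrac1{44}\min\{1,ls/n^2\}.$$
By the definition of $s$,
$$\frac{p^2ls}{n^2}\ge\frac{\min\{KLs^3,K^2s^4\}}{512\,n^4}\ge\frac{R^3}{512}.$$
Also $p^2\ge R^3/512$. Therefore
$$p^2A\ge\frac{R^3}{44\cdot512}\ge\frac{40}\eta.\tag{9}$$

*The incomplete polynomial.* Let
$$Q(w)=\sum_{i=k}^{2k}\binom{2k}iW_p(w)^i(1-W_p(w))^{2k-i}.$$
It is divisible by $w^k$ and has degree at most $2kp\le K/2$. For $w\in(0,1]$, the value $1-Q(w)$ is the probability that a $\mathrm{Binomial}(2k,1-W_p(w))$ variable exceeds $k$. So $0\le Q\le1$ on $[0,1]$, and Markov's inequality gives
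$$1-Q(w)\le2(1-W_p(w))\le\frac{20}{p^2w}.$$

*The approximation.* Take $G=(\kappa B)^q\,Q(\kappa A)$. It is exact at $\kappa=0$. For $\kappa>0$, (9) gives
$$0\le\kappa^q-G\le(1-B^q)+\kappa\big(1-Q(\kappa A)\big)\le\frac\eta2+\frac{20}{p^2A}\le\eta.$$
Writing $Q_i$ for the coefficients of $Q$, we have
$$G=\sum_{k\le i\le K/2}Q_i\,(\kappa(1-z))^{q+i}\,\tilde B^q\tilde A^i.$$
Here $j=q+i\le K$. Since $n\le ks\le is$, the degree of $\tilde B^q\tilde A^i$ is at most $qn+is\le j(q_0+1)s$. Thus $S=(q_0+1)s$ suffices.

Finally, (6) gives $\|Q\|_1\le e^{3K}$, so the total coefficient norm is at most
$$e^{3K}(ne^{3n})^{q_0}\,n^Ke^{3lK}=e^{O(L)}.$$
In the last step we used $lK\le L$, $n=O(L)$ and $n^K\le K!\,e^n\le e^{L+n}$. ∎

*Proof of Lemma 6.* Constants $C$ in this proof are absolute. Take $c\le1/20$. Since $\Phi\le\tau$, we have $T\le\tau/20$ and $\bar\delta\ge1/T\ge20/\tau$.

Suppose such a $G$ exists. Then $|G|\le7/5$ on $\Omega$, and setting $\kappa=0$ shows $|c_0|\le2/5$. We change variables to the initial velocity $v=\kappa\delta$ and write
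$$G(\kappa,\delta)=H(\kappa\delta,\delta),\qquad H(v,\delta)=c_0+\sum_{j=1}^Kv^jg_j(\delta).$$
Let $H_k$ keep only the terms of degree at most $k$ in $v$. For $\delta\in[0,1]$ and complex $v,\xi$, (4) gives
$$|H_k(v,\delta+\xi)|\le2e^L\max\{1,T|v|\}^k\,e^{kT|\xi|}.\tag{10}$$
We will show that $G$ takes nearly the same value at two types with equal initial velocity and very different sensitivities.

**Step 1: at velocity $1/\tau$, only low orders matter.** Fix $\delta\in[1/\tau,\bar\delta/2]$. Let $n=2KT$ and
$$P(\xi_1,\xi_2)=H(\xi_1,\delta+\xi_1+\xi_2).$$
This polynomial has degree at most $n$. By (10) and $\max\{1,a\}\le e^a$ for $a\ge0$, it satisfies the growth hypothesis of Lemma 9.

Since $r(n)\le\bar\delta/4$, every $\xi\in[0,r(n)]^2$ corresponds to a type in $\Omega$, with sensitivity $\xi_1/(\delta+\xi_1+\xi_2)$. So $|P|\le7/5$ on that square. Also $K\le L$ gives $r(n)\ge1/(8T)\ge2/\tau$. Applying Lemma 9 at $\xi=(v,-v)$ yields
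$$|H(v,\delta)|\le E:=9\exp\big(32\sqrt{2\Lambda(2KT)/\tau}\big)\qquad\text{for }|v|=2/\tau.$$
By Cauchy's estimate, $\tau^{-j}|g_j(\delta)|\le E2^{-j}$. Put $k=\min\{K,\lceil\log_2(50E)\rceil\}$. Then
$$|H(1/\tau,\delta)-H_k(1/\tau,\delta)|\le\tfrac1{50}\qquad\text{for all }\delta\in[1/\tau,\bar\delta/2].\tag{11}$$
Since $\Lambda(2KT)\le4\Lambda(KT)$, we also have
$$k^2\le C\big(1+\Lambda(KT)/\tau\big).\tag{12}$$

**Step 2: $\Lambda(kT)\le Cc\tau$.** As $1\le T\le c\Phi$, one of the first three terms of $\Phi$ is the largest.

- If it is the first, then $\Lambda(KT)/\tau\le KTL/\tau\le K^{2/3}$. So $k\le CK^{1/3}$ by (12), and $\Lambda(kT)\le kTL\le Cc\tau$.
- If it is the second, comparison with the first gives $L\ge\sqrt\tau$, and hence $T\le c\sqrt\tau$. By (12), $\Lambda(kT)\le k^2T^2\le C(T^2+KLT^3/\tau)\le Cc\tau$.
- If it is the third, then $\Lambda(KT)/\tau\le K^2T^2/\tau\le K$. So $k^2\le CK$, and $\Lambda(kT)\le k^2T^2\le Cc\tau$.

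**Step 3: low orders cannot resolve the speed.** Now let $P(\xi)=H_k(1/\tau,1/\tau+\xi)$, regarded as constant in a second variable. Its degree is at most $kT$. Because $T/\tau\le1$, (10) gives the growth hypothesis of Lemma 9 with $n=kT$. Because $1/\tau+r(kT)\le\bar\delta/2$, (11) gives $|P|\le3$ on $[0,r(kT)]$.

Write $\Lambda=\Lambda(kT)$ and note that $1/(4\Lambda)\le r(kT)$. Lemma 9 bounds $|P|$ by $9e^{16}$ on the disc $|\xi|\le1/(4\Lambda)$. On this disc, the Schwarz lemma gives
$$|P(\xi)-P(0)|\le72e^{16}\Lambda|\xi|.$$
By Step 2, for a small enough absolute $c$, the point $9/\tau$ lies in the disc and $|P(9/\tau)-P(0)|\le1/50$. Applying (11) twice,
$$\big|G(1,1/\tau)-G(1/10,10/\tau)\big|\le\tfrac3{50}.$$
But $|G-\kappa|\le2/5$ forces this difference to be at least $9/10-4/5=1/10$, a contradiction. ∎

*Proof of Lemma 7.* The functions (4) form a convex subset of $C(\Omega)$. By Lemma 6, it is disjoint from the open ball of radius $2/5$ around the function $\kappa$. The Hahn–Banach and Riesz theorems give a signed measure $\sigma$ of total variation norm $1$ with
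$$\int G\,d\sigma\le\int\kappa\,d\sigma-\tfrac25\qquad\text{for every }G\text{ of the form (4)}.$$
Since $c_0$ is unrestricted, $\sigma(\Omega)=0$. So $\sigma=(\pi_1-\pi_0)/2$ for two probability measures.

Taking $G=0$ gives $\mathbb E_{\pi_1}\kappa-\mathbb E_{\pi_0}\kappa\ge4/5$, which implies both bounds on the means. Taking $G=\pm e^L(T\kappa\delta)^j(1-\delta)^u$ gives
$$\Big|\int(\kappa\delta)^j(1-\delta)^u\,d(\pi_1-\pi_0)\Big|\le T^{-j}e^{-L},\qquad j\le K,\ u\le jT.$$
By (1), $(x_t-x_0)^{\otimes j}$ is a sum of at most $T^j$ terms. Each is one of these functions times a fixed tensor $\pm\theta_{i_1}\otimes\dots\otimes\theta_{i_j}$ of norm at most $1$. Summing proves the claim. ∎

### A.4 Proofs of the Main Theorems

**The hard instances.** Use the linear loss, and let $x_0\sim\mathcal N(e_1/2,I)$ independently of $(\kappa,\delta)$. Assumption 2 holds because $\mathbb Ee^{x_0[i]}+\mathbb Ee^{-x_0[i]}\le e+1<4$. Let $(\kappa,\delta)$ follow $\pi_0$ or $\pi_1$ from Lemma 7. By (2),
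$$\mathcal L^*(\theta)=-\theta[1]/2+\bar\kappa\|\theta\|^2.$$
Under $\pi_0$, any $\theta$ with $a=\theta[1]\le0.65$ has
$$\mathcal L^*(\theta)-\mathcal L^*(e_1)\ge(1-a)\big(\tfrac12-\bar\kappa(1+a)\big)\ge0.35\cdot0.17>\tfrac1{20}.$$
Under $\pi_1$, the optimum is $e_1/(4\bar\kappa)$. Any $\theta$ with $\theta[1]>0.65$ then has excess loss at least $0.8\,(0.65-0.3125)^2>1/20$.

Hence the two output laws of a $\gamma$-accurate learner must be at total variation distance at least $1/3$.

**Lower bound in Theorem 2.** Apply Lemma 7 with parameters $(K,4L)$. For $|\nu|\le K$, expand $x_t^\nu$ in $x_0$ and $x_t-x_0$. By independence and (7), its two expectations differ by at most
$$2^K\cdot4K!\cdot e^{-4L}\le4e^{-3L}\le\epsilon.$$
So the exact moments under $\pi_0$ are valid feedback under both populations, and the two output laws then coincide. Thus no learner with $T\le c\,\Phi(\tau,K,4L)$ is $\gamma$-accurate. Since $\Phi(\tau,K,4L)\ge\Phi(\tau,K,L)/4$, the bound follows. ∎

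**Lower bounds in Theorems 1 and 3.** Apply Lemma 7 with
$$L=2\log N,\qquad K=\lceil3\log N/\log\log N\rceil.$$
For large $N$, we have $K\le L$ and $K!\ge N^{5/2}$.

Fix a deployment sequence of length $t\le T$. Let $\Delta_j$ be the difference between the two $j$-th moment tensors of $y=x_t-x_0$. The likelihood ratio of $\mathcal N(y,I)$ to $\mathcal N(0,I)$ is $f_y(g)=e^{g^\top y-\|y\|^2/2}$. Under a standard Gaussian $g$, it satisfies $\mathbb E f_yf_{y'}=e^{y^\top y'}$. By Cauchy–Schwarz and the exponential series, the two laws of $x_t$ satisfy
$$4\,\mathrm{TV}^2\le\mathbb E_g\big(\mathbb E_{\pi_1}f_y-\mathbb E_{\pi_0}f_y\big)^2=\sum_{j\ge1}\frac{\|\Delta_j\|_F^2}{j!}\le2e^{-2L}+\frac8{K!}.$$
Here we used $\|\Delta_j\|_F\le2$ for $j>K$. So $\mathrm{TV}\le1/(10N)$ for large $N$, uniformly over deployment sequences.

Run the learner on both populations with the same internal randomness. While the histories agree, couple each new sample maximally. This is possible whichever round or arm it comes from. The histories ever differ with probability at most $1/10<1/3$. So no learner with $T\le c\,\Phi(\tau,K,L)$ is $\gamma$-accurate. Changing $K$ and $L$ by constant factors changes $\Phi$ by a constant factor, which gives the stated bound. ∎

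**Upper bound in Theorem 2.** Take $q_0=1$ and $\eta=\gamma/8$, and let $C$ be the constant of Lemma 5. Put $C'=2(C+3)$ and run Algorithm 1 with
$$L'=L/C',\qquad K'=\max\{1,\lfloor K/C'\rfloor\}.$$
These satisfy $L'\ge K'\log(eK')$ once $L\ge C'$. The algorithm uses $1+h(S+2)\le C_\gamma\Phi(\tau,K,L)$ rounds.

By Lemmas 4 and 5, it estimates $\bar\kappa$ within
$$\eta+10e^{(C+3)L'-L}=\eta+10e^{-L/2}.$$
It also estimates $\mathbb Ex_0$ within $\sqrt d\,e^{-L}$. For $L\ge L_0(\gamma,d)$, both errors are at most $\gamma/4$. Substituting the estimates in (2) approximates $\mathcal L^*$ uniformly within $\gamma/2$, so the resulting minimizer has excess loss at most $\gamma$. ∎

**Upper bound in Theorem 1.** Obtain $q_0,\eta_0$ from Lemma 10 in dimension one with accuracy $\gamma/4$. That lemma covers all laws on $[0,1]$. Let $\eta=\eta_0/4$, and let $C$ be the constant of Lemma 5. These quantities depend only on $\gamma$. Set
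$$L=\frac{\log N}{8(C+3)},\qquad K=\lfloor L/\log L\rfloor.$$
For large $N$, the hypotheses of Lemma 5 hold, and Algorithm 1 uses the stated number of rounds.

Divide the samples equally among the $S+2=O(L)$ observation times. Lemma 4 uses $O(L^3)$ empirical moments. By (7) and $(2K)!\le e^{2L}$, each has variance $O(Le^{2L}/N)$. By Chebyshev's inequality and a union bound, all of them are within $N^{-1/4}$ of their expectations with probability tending to $1$, uniformly in $\tau$ and the population.

On this event, every $\mathbb E\kappa^q$ with $q\le q_0$ is estimated within
$$\eta+10e^{(C+3)L}N^{-1/4}=\eta+10N^{-1/8}\le2\eta.$$
Choose any law on $[0,1]$ whose moments are within $2\eta$ of the estimates. The true law qualifies, and by Lemma 10 every such law is within Wasserstein distance $\gamma/4$ of it.

In the same way, Lemma 10 in dimension $d$ recovers the law of $x_0$ within $\gamma/4$ from the first round, with probability tending to $1$. This affects only $N_0(\gamma,d)$. By Assumptions 3 and 4, the product of the two fitted laws approximates $\mathcal L^*$ uniformly within $\gamma/2$. Its minimizer has excess loss at most $\gamma$. ∎

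**Upper bound in Theorem 3.** Obtain $q_0,\eta_0$ from Lemma 10 in dimension $d+1$ with accuracy $\gamma/4$. The map $(x_0,\kappa)\mapsto x_0-\kappa\theta$ is $\sqrt2$-Lipschitz. Fitting a joint law as in the previous proof, it therefore suffices to estimate every $\mathbb E[x_0^\nu\kappa^q]$ with $|\nu|+q\le q_0$ within $\eta_0/2$. The first round handles $q=0$.

Apply Lemma 5 with
$$\eta=\frac{\eta_0}{16\,q_0!},\qquad L=a\log N,\qquad K=\lfloor L/\log L\rfloor,$$
for a small constant $a=a(\gamma,d)$. Use one arm for each $(s_1,s_2)$ in the grid $\{0,\frac1{2K},\frac2{2K},\dots,1\}^2$, and probe it with $-s_1e_1$ and $-s_2e_2$. Its $i$-th snapshot is the law of
$$X=x_0+s_1y_i[1]e_1+s_2y_i[2]e_2.$$

For $u=ji+r$ as in (3), the expectation of $X^\nu X[1]^rX[2]^{j-r}$ is a polynomial in $(s_1,s_2)$ of degree at most $2K$. Its coefficient of $s_1^rs_2^{j-r}$ is
$$\binom{\nu_1+r}r\binom{\nu_2+j-r}{j-r}\,\mathbb E\big[x_0^\nu(\kappa(1-z))^jz^u\big].$$
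This identity does not use independence.

Recover the coefficient by Lagrange interpolation on the grid. Each univariate basis polynomial has $\|\cdot\|_1\le(4K)^{2K}$, so errors grow by a factor of at most $e^{O(L)}$. The numbers of arms, snapshots and monomials are polynomial in $L$. By (7), each monomial has variance $e^{O(L)}$. So for small $a$, with the samples divided equally, all empirical moments are within $N^{-1/4}$ with probability tending to $1$.

Combining the recovered expectations with the coefficients $c^{(q)}_{ju}$ estimates $\mathbb E[x_0^\nu\kappa^q]$ within
$$\eta\,\mathbb E|x_0^\nu|+e^{O(L)}N^{-1/4}\le\eta_0/4+o(1),$$
provided $a$ is small enough. For $N\ge N_0(\gamma,d)$ this is at most $\eta_0/2$. The arms run in parallel for $1+h(S+2)\le C_{\gamma,d}\,\Phi$ rounds, as required. ∎
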